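\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf A Short Proof of the Riccati Stabilization Criterion for Exactly Observable Discrete-time Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discrete-time Markov jump linear system with finitely many observed modes, positive semi-definite state weights and positive definite input weights, which is exactly observable from every initial mode. A theorem of Han, Li, Wang and Zhang states that the system is mean square stabilizable if and only if the coupled algebraic Riccati equation has a unique positive definite solution, and that the associated feedback is then stabilizing and optimal. We give a short, self-contained proof. One comparison inequality yields existence, the cost of the feedback, stability and uniqueness. Observability is used once, directly from its definition, and no observability Gramian or Lyapunov stability theorem is needed. We also reprove their finite-horizon criterion for semi-definite weights without the maximum principle. Its necessity part requires each mode to have positive probability at each time.
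\end{abstract}

\section{Introduction}

A Markov jump linear system (MJLS) is a linear system whose coefficients are selected at each step by a Markov chain. Its linear quadratic regulation (LQR) problem leads to coupled difference Riccati equations (CDRE) on a finite horizon, and to a coupled algebraic Riccati equation (CARE) on an infinite horizon. The monograph \cite{CFM} gives a general account.

Blair and Sworder \cite{BS} treated the finite horizon by dynamic programming. Steady-state controllers were studied by Chizeck, Willsky and Castanon \cite{CWC} and by Ji and Chizeck \cite{JC}. Costa and do Val \cite{CV01,CV02} introduced weak detectability, and showed that under this hypothesis stabilizability is equivalent to the existence of a positive semi-definite solution of the CARE. Han, Li, Wang and Zhang \cite{HLWZ} proved the criterion considered here, which is their Theorem 3: with positive definite input weights and exact observability, stabilizability is equivalent to the existence of a unique positive definite solution.

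The laborious step in such results is the stability of the optimal feedback. In \cite{HLWZ}, a descending chain of kernels first converts observability into a bound over a finite window of time. This window is then shifted along the trajectory and combined with the convergence of a Lyapunov function. The textbook proof for a single mode \cite[Proposition 4.4.1]{Ber1} also obtains stability from a finite window, through the observability matrix, and then returns to observability to prove positivity.

Our proof omits this step. Let $T$ be the Riccati map, let $P$ be the limit of its iterates $T^N(0)$, and let $\cL_K$ be the second moment operator of the feedback $K$ associated with $P$. This feedback cannot do better than the $N$-step optimum, which says that
\[
0\le \cL_K^N(P)\le P-T^N(0)\longrightarrow 0 .
\]
So $K$ is stabilizing as soon as $P>0$, and $P>0$ is immediate from the definition of exact observability. The same comparison, started from an arbitrary positive semi-definite point, gives uniqueness.

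The ingredients are classical. Monotone iteration from zero, and its comparison with a fixed feedback, both appear in \cite{Ber1}. The closest statement we know is Theorem 4 of Lee \cite{Lee}, a single-mode version of Lemma \ref{lem:comp} below. Lee takes the stability of the optimal gain from \cite{Ber1} and deduces convergence of the iteration. Peng, Stachurski and Yang \cite[Theorem 3.2]{PSY} use the comparison in abstract dynamic programming, again with stability as a hypothesis. The limit $\cL_K^N(P)\to0$ is the quadratic case of a familiar fact about nonnegative costs: the expected cost-to-go vanishes along an optimal policy of finite cost (see \cite[Chapter 4]{Ber2} for that theory). Deducing $P>0$ from a trajectory of zero cost is also standard \cite{Ber1,LHZ}. What we contribute is the order of the argument, in which the comparison \emph{produces} stability and the separate stability analysis disappears.

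Section 2 treats the finite horizon. Section 3 proves the main result, Theorem \ref{thm:main}, and Section 4 gives an example. The theorems are numbered as in \cite{HLWZ}, and no cited result is used in the proofs.

\medskip
\noindent\emph{Notations:} A prime denotes transposition. $\mathbb S$ is the space of tuples $X=(X_1,\dots,X_L)$ of real symmetric $n\times n$ matrices, and $I\in\mathbb S$ is the tuple of identities. We write $X\le Y$ (respectively $X<Y$) if every $Y_i-X_i$ is positive semi-definite (respectively definite). Powers of maps denote iterates.

\section{Finite-Horizon LQR for MJLS}

\subsection{Problem Statement}

Let $\theta(k)$ be a Markov chain on $\{1,\dots,L\}$ with transition probabilities $\lambda_{ij}$. Put $\pi_i(k)=\Pr(\theta(k)=i)$ and $\G_k=\sigma(\theta(0),\dots,\theta(k))$. The system is
\begin{equation}\label{sys}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(0)=x_0\in\mathbb R^n ,
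\end{equation}
with $x_0$ given. A control is \emph{admissible} if each $u(k)\in\mathbb R^m$ is $\G_k$-measurable, and controls that agree almost surely are identified. Each $\G_k$ is finite, so no integrability question arises on a finite horizon. Define
\begin{gather*}
c(k)=x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k),\\
J_N=\E\Big[\sum_{k=0}^Nc(k)+x(N+1)'P_{\theta(N+1)}(N+1)x(N+1)\Big],
\end{gather*}
where $N\ge0$ and the weights $Q_i$, $R_i$, $P_i(N+1)$ are positive semi-definite. In this section $A_i,B_i,Q_i,R_i$ may depend on $k$, and we suppress that dependence.

\medskip
\noindent\emph{Problem 1}: Minimize $J_N$ over the admissible controls.

\subsection{Solution to the Finite-horizon LQR}

For $X\in\mathbb S$ put
\[
\bar X_i=\sum_{j=1}^L\lambda_{ij}X_j,\qquad
\Upsilon_i[X]=R_i+B_i'\bar X_iB_i,\qquad M_i[X]=B_i'\bar X_iA_i .
\]
When all the $\Upsilon_i[X]$ are invertible, define a gain and the Riccati map by
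\[
K_i[X]=-\Upsilon_i[X]^{-1}M_i[X],\qquad
T(X)_i=Q_i+A_i'\bar X_iA_i-M_i[X]'\Upsilon_i[X]^{-1}M_i[X].
\]
We use two identities. Completing the square gives, for all vectors $x$ and $u$,
\begin{multline}\label{square}
x'Q_ix+u'R_iu+(A_ix+B_iu)'\bar X_i(A_ix+B_iu)\\
=x'T(X)_ix+(u-K_i[X]x)'\Upsilon_i[X](u-K_i[X]x).
\end{multline}
Since $x(k+1)$ is $\G_k$-measurable, the Markov property gives
\begin{equation}\label{markov}
\E[x(k+1)'X_{\theta(k+1)}x(k+1)\mid\G_k]=x(k+1)'\bar X_{\theta(k)}x(k+1).
\end{equation}

The CDRE is the recursion $P(k)=T(P(k+1))$, formed with the coefficients of time $k$. We write $\Upsilon_i(k),M_i(k),K_i(k)$ for the above quantities at $X=P(k+1)$. Step $k$ is \emph{well defined} if every $\Upsilon_i(k)$ is invertible.

\begin{lemma}\label{lem:tel}
Let $0\le s\le N+1$, and suppose that the steps $k=N,\dots,s$ are well defined. Then $P(k)\ge0$ and $\Upsilon_i(k)>0$ for these $k$. With $e(k)=u(k)-K_{\theta(k)}(k)x(k)$, every admissible control satisfies
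\begin{equation}\label{tel}
J_N=\E\Big[\sum_{k<s}c(k)+x(s)'P_{\theta(s)}(s)x(s)+\sum_{k=s}^Ne(k)'\Upsilon_{\theta(k)}(k)e(k)\Big].
\end{equation}
\end{lemma}

\begin{proof}
If $P(k+1)\ge0$, then $\Upsilon_i(k)$ is positive semi-definite and invertible, and \eqref{square} with $u=K_i(k)x$ gives $P(k)\ge0$. Formula \eqref{tel} for $s=N+1$ is the definition of $J_N$. Identities \eqref{markov} and \eqref{square} carry it from $s+1$ to $s$.
\end{proof}

\begin{theorem}\label{thm:fin}
If all the steps $k=N,\dots,0$ are well defined, then Problem 1 has the unique solution $u(k)=K_{\theta(k)}(k)x(k)$, with cost $\E[x_0'P_{\theta(0)}(0)x_0]$. Conversely, if $\pi_i(k)>0$ for all $i$ and $0\le k\le N$, and Problem 1 has a unique solution, then all the steps are well defined.
\end{theorem}

\begin{proof}
\emph{Sufficiency}: Take $s=0$ in \eqref{tel}.

\emph{Necessity}: Suppose that the backward recursion first fails at time $t$, with $\Upsilon_i(t)v=0$ and $v\ne0$. Start from the zero state, and let $w$ be the control process that vanishes before $t$, equals $v\mathbf 1_{\{\theta(t)=i\}}$ at $t$, and follows the gains $K(k)$ afterwards. It is nonzero because $\pi_i(t)>0$. By \eqref{tel} with $s=t+1$ and \eqref{markov}, its cost is $\pi_i(t)\,v'\Upsilon_i(t)v=0$. Now $J_N$ is a positive semi-definite quadratic form in $(x_0,u)$, and it vanishes at $(0,w)$. Hence $J_N(x_0,u+w)=J_N(x_0,u)$ for all $u$, and no minimizer is unique.
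\end{proof}

\begin{remark}
The condition $\pi_i(k)>0$ is implicit in \cite{HLWZ}, whose proof conditions on every event $\theta(k)=i$. It cannot simply be dropped: a mode that is never visited may have $B_i=0$ and $R_i=0$ without affecting the problem.
\end{remark}

\begin{remark}
The costate formula of \cite{HLWZ} follows by substitution. Along the optimal trajectory put $\eta_k=\bar P_{\theta(k)}(k+1)x(k+1)$. The definitions of $K$ and $T$ give
\[
B_{\theta(k)}'\eta_k+R_{\theta(k)}u(k)=0,\qquad
A_{\theta(k)}'\eta_k+Q_{\theta(k)}x(k)=P_{\theta(k)}(k)x(k).
\]
For $k\ge1$, the conditional expectation of the last expression given $\G_{k-1}$ is $\eta_{k-1}$. Also $\eta_N=\E[P_{\theta(N+1)}(N+1)x(N+1)\mid\G_N]$. These are the equations of the maximum principle.
\end{remark}

\section{Infinite-Horizon LQR for MJLS}

\subsection{Problem Statement}

The coefficients are now constant in time, and the cost is $J=\E\sum_{k=0}^\infty c(k)$. We write $\E_i$ for expectation when the chain starts in mode $i$.

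\begin{definition}
A gain $F=(F_1,\dots,F_L)$ is \emph{stabilizing} if the feedback $u(k)=F_{\theta(k)}x(k)$ gives $\E_i|x(k)|^2\to0$ for all $x_0$ and $i$. (Then $\E_i|u(k)|^2\to0$ as well.) System \eqref{sys} is \emph{mean square stabilizable} if such a gain exists.
\end{definition}

\begin{definition}\label{def:obs}
The pair $(C,A)$ is \emph{exactly observable} if the following holds for each initial mode: when $u\equiv0$ and $C_{\theta(k)}x(k)=0$ almost surely for all $k\ge0$, then $x_0=0$.
\end{definition}

\noindent\emph{Problem 2}: Find a stabilizing feedback that minimizes $J$.

\begin{assumption}\label{as1}
$R_i>0$ and $Q_i=C_i'C_i$ for $i=1,\dots,L$.
\end{assumption}

\begin{assumption}\label{as2}
$(C,A)$ is exactly observable.
\end{assumption}

\begin{remark}
Observability over a finite window, as formulated in \cite{HLWZ}, implies Definition \ref{def:obs}. The initial mode is not quantified explicitly there, but observability must be required from each one. For example, take $A_1=A_2=0$, $Q_1=\mathrm{diag}(1,0)$ and $Q_2=\mathrm{diag}(0,1)$. If $\theta(0)$ is uniform, then $C_{\theta(0)}x_0=0$ almost surely forces $x_0=0$. Yet the only solution of the CARE below is $P=Q$, which is singular.
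\end{remark}

\subsection{Solution to the Infinite-horizon LQR}

By Assumption \ref{as1}, $\Upsilon_i[X]\ge R_i>0$ for $X\ge0$, so $T$ is defined and continuous on the cone $\{X\ge0\}$. The CARE is
\begin{equation}\label{care}
P=T(P).
\end{equation}
For a gain $F$, define order-preserving maps of $\mathbb S$, the first linear and the second affine, by
\[
\cL_F(X)_i=(A_i+B_iF_i)'\bar X_i(A_i+B_iF_i),\qquad
T_F(X)_i=Q_i+F_i'R_iF_i+\cL_F(X)_i .
\]
Putting $u=F_ix$ in \eqref{square} shows that, for $X\ge0$,
\begin{equation}\label{min}
T(X)\le T_F(X),\quad\text{with equality for }F=K[X].
\end{equation}
In particular $T$ preserves the cone and its order: if $0\le X\le Y$, then
\[
0\le T_{K[X]}(X)=T(X)\le T_{K[Y]}(X)\le T_{K[Y]}(Y)=T(Y).
\]
Under the feedback $F$, iteration of \eqref{markov} gives the first formula below, and summing it over time gives the second:
\begin{equation}\label{rep}
\E_i[x(N)'X_{\theta(N)}x(N)]=x_0'\cL_F^N(X)_ix_0,\qquad
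\E_i\sum_{k<N}c(k)=x_0'T_F^N(0)_ix_0 .
\end{equation}

\begin{lemma}\label{lem:stab}
If $F$ is stabilizing, then $\cL_F^N\to0$. If $\cL_F^N(Z)\to0$ for some $Z>0$, then $F$ is stabilizing.
\end{lemma}

\begin{proof}
By \eqref{rep}, $F$ is stabilizing exactly when $\cL_F^N(I)\to0$. Given $Z>0$, each $X\in\mathbb S$ lies between $-aZ$ and $aZ$ for some $a>0$. So $\cL_F^N(Z)\to0$ implies $\cL_F^N(X)\to0$ for all $X$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:comp}
Under Assumption \ref{as1}, if $X\in\mathbb S$ satisfies $T_F(X)=X$, then for all $Y\ge0$ and all $N$,
\begin{equation}\label{comp}
T^N(0)\le T^N(Y)\le T_F^N(Y)=X+\cL_F^N(Y-X).
\end{equation}
\end{lemma}

\begin{proof}
The inequalities follow by induction from \eqref{min}, since $T$ and $T_F$ preserve order. The equality follows by iterating $T_F(Y)-X=\cL_F(Y-X)$.
\end{proof}

With zero terminal weight, the solution of the CDRE on horizon $N$ is $T^{N+1-k}(0)$. The next theorem describes its limit.

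\begin{theorem}\label{thm:conv}
Under Assumptions \ref{as1} and \ref{as2}, suppose that \eqref{sys} is mean square stabilizable, or that \eqref{care} has a positive semi-definite solution. Then $T^N(0)$ increases to a solution $P>0$ of \eqref{care}. The gain $K=K[P]$ has cost $x_0'P_ix_0$ from initial mode $i$, and $\cL_K^N(P)\to0$.
\end{theorem}

\begin{proof}
The sequence $T^N(0)$ is nondecreasing because $0\le T(0)$. If $X\ge0$ solves \eqref{care}, then $T^N(0)\le T^N(X)=X$. If $F$ is stabilizing, then $\cL_F^N\to0$, so $1$ is not an eigenvalue of $\cL_F$ and the linear equation $T_F(X)=X$ has a solution. Then \eqref{comp} gives $T^N(0)\le X-\cL_F^N(X)\to X$. In both cases $T^N(0)$ is bounded, so it converges to some $P\ge0$, and $P=T(P)$ by continuity.

By \eqref{min}, $T_K(P)=P$. Thus \eqref{comp} with $Y=0$ gives
\begin{equation}\label{key}
T^N(0)\le T_K^N(0)=P-\cL_K^N(P)\le P .
\end{equation}
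The left side tends to $P$. Hence $\cL_K^N(P)\to0$ and $T_K^N(0)\to P$, and by \eqref{rep} the cost of $K$ is $x_0'P_ix_0$.

If this cost is zero, then $u(k)=0$ and $C_{\theta(k)}x(k)=0$ almost surely for all $k$, by Assumption \ref{as1}. Assumption \ref{as2} gives $x_0=0$. Therefore $P>0$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as1} and \ref{as2}, system \eqref{sys} is mean square stabilizable if and only if \eqref{care} has a unique positive definite solution $P$. In that case the feedback
\begin{equation}\label{fb}
u(k)=-\Upsilon_{\theta(k)}[P]^{-1}M_{\theta(k)}[P]\,x(k)
\end{equation}
is stabilizing and minimizes $J$ over all admissible controls, and the minimum is $\E[x_0'P_{\theta(0)}x_0]$. Moreover, $P$ is the only positive semi-definite solution, and $T^N(Y)\to P$ for every $Y\ge0$.
\end{theorem}

\begin{proof}
Either side of the equivalence implies the hypothesis of Theorem \ref{thm:conv}. Take $P$ and $K$ from that theorem. We prove all the assertions for them.

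\emph{Stability}: We have $P>0$ and $\cL_K^N(P)\to0$, so $K$ is stabilizing by Lemma \ref{lem:stab}.

\emph{Uniqueness}: Consequently $\cL_K^N\to0$, and for $Y\ge0$ both ends of
\[
T^N(0)\le T^N(Y)\le P+\cL_K^N(Y-P)
\]
tend to $P$. Thus $T^N(Y)\to P$. In particular, $Y=T(Y)$ forces $Y=P$.

\emph{Optimality}: By \eqref{tel} with $s=0$ and zero terminal weight, every admissible control satisfies
\[
J\ge\E[x_0'T^{N+1}(0)_{\theta(0)}x_0]\longrightarrow\E[x_0'P_{\theta(0)}x_0].
\]
By Theorem \ref{thm:conv}, this limit is the cost of $K$.
\end{proof}

Identity weights satisfy both assumptions, which gives a criterion with no side condition.

\begin{corollary}
System \eqref{sys} is mean square stabilizable if and only if \eqref{care}, with all $Q_i$ and $R_i$ equal to identity matrices, has a unique positive definite solution. The feedback \eqref{fb} is then stabilizing, and it is optimal for these weights.
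\end{corollary}

\begin{remark}
Assumption \ref{as2} enters only in the last paragraph of the proof of Theorem \ref{thm:conv}. Inequality \eqref{key} does not depend on it, and replaces the chain of kernels, the finite window and the time shift of \cite{HLWZ}. We also never need the trajectory of a stabilizing gain to be square summable as a separate fact, nor a theorem on the preservation of observability under feedback, as invoked in \cite{LHZ}.
\end{remark}

\section{Numerical Example}

Take $n=m=1$, $L=2$, all $\lambda_{ij}=1/2$, and
\[
A_1=A_2=1,\quad B_1=0,\quad B_2=1,\quad Q_1=0,\quad Q_2=\tfrac12,\quad R_1=R_2=1 .
\]
Mode 1 has neither input nor output. Assumption \ref{as2} still holds, because the uncontrolled state is constant and mode 2 is eventually visited. With $s=(X_1+X_2)/2$,
\[
T(X)=\Big(s,\ \frac12+\frac{s}{1+s}\Big).
\]
Thus $P=(1,1)$ solves the CARE, and $K=(0,-\tfrac12)$. A direct calculation gives $\cL_K^N(P)=(5/8)^{N-1}(1,\tfrac14)$ for $N\ge1$, so $K$ is stabilizing. The first instances of the bound $\cL_K^N(P)\le P-T^N(0)$ are as follows.
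\[
\begin{array}{c|ccc}
N&1&2&3\\ \hline
\cL_K^N(P)&(1,\ 1/4)&(5/8,\ 5/32)&(25/64,\ 25/256)\\
P-T^N(0)&(1,\ 1/2)&(3/4,\ 3/10)&(21/40,\ 21/118)
\end{array}
\]

\section{Conclusions}

For positive definite input weights and exact observability from each mode, the stabilization theorem of \cite{HLWZ} follows from completing the square, the convergence of bounded monotone sequences, and the comparison \eqref{comp}. Started at zero, the comparison gives the cost and the stability of the Riccati feedback. Started at any other positive semi-definite point, it gives uniqueness and convergence of the iteration. The same argument shows that the feedback is optimal among all admissible controls, whether or not they are stabilizing.

\end{document}
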